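\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbf{a}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\hx}{\hat{x}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Expression Rates of Deep Neural Network Surrogates for Acoustic Obstacle Scattering}
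\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast deep ReLU networks can approximate the map from the shape parameters of a star-shaped sound-soft obstacle in $\R^d$, $d=2,3$, to its far-field pattern. If the parameters decay according to a boundary smoothness $t>(d+1)/2$, then networks of size $n$ and depth $O(\log n)$ achieve the uniform error $O(n^{-\gamma})$ for every $\gamma<(2t-1)/(d-1)$. For the shape classes of Fan, Hong and Jin with decay index $q$, this raises the exponent from $q$ to $2q+2$ in two dimensions, and from $\sqrt{1+q}-1$ to $q+9/4$ in three dimensions. For isotropic decay we prove a lower bound of order $n^{-(2t-1)/(d-1)}$, valid for every wave number and observation direction, and for any depth and activation function. The shape variations may be large, and the medium may be inhomogeneous, provided that it is smooth where the obstacle moves.\\
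\textbf{Key words}: obstacle scattering, deep neural network, expression rate, lower bound, shape derivative, phaseless data
\end{abstract}

\section{Introduction}

Identifying an obstacle from the waves that it scatters is a basic task in sonar, nondestructive testing and medical imaging. Often only the modulus of the far field is available, and a reference ball and point sources are added to the experiment to obtain uniqueness \cite{ZG}. A Bayesian reconstruction then evaluates the forward map for a very large number of trial shapes. This makes it attractive to replace the scattering solver by a deep neural network (DNN), and raises the question of how large the network has to be for a prescribed accuracy.

The known expression rates for parametric PDEs come mainly from two approaches. The first proves holomorphy in the parameters and emulates a sparse polynomial expansion \cite{CCS,OSZ}. If the $C^1$ norms of the shape modes form an $\ell^{p_0}$ sequence with $p_0<1$, it gives essentially the rate $n^{1-1/p_0}$ for networks of size $n$. D\"olz and Henr\'iquez \cite{DH} applied it to sound-soft scattering, and Harbrecht and Schwab \cite{HS} built on holomorphy a general theory of shape-to-solution surrogates; see also \cite{HSS,EJ} and the survey \cite{SWZ}. The closest work to ours is that of Fan, Hong and Jin \cite{FHJ}. They expand the logarithm of the radial function in Fourier modes or spherical harmonics, with a decay index $q>0$. Their main result \cite[Theorem 3.2]{FHJ} gives every exponent below $q$ in 2D and below $\sqrt{1+q}-1$ in 3D, with depth $O(\log n\log\log n)$. The second approach emulates a numerical solver, such as a reduced basis or spectral method \cite{KPRS,KLM,MS}. Also without holomorphy, Choi, Han and Lim \cite{CHL} recently approximated planar Neumann--Poincar\'e operators at a rate that is sharp for a given Fourier truncation. We are not aware of an earlier result that identifies the optimal rate, in terms of network size, for a shape-to-far-field map.

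In this work we show that the optimal exponent for boundary smoothness $t$ is
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{2t-1}{d-1}.
\end{equation}
There are two contributions. First, for every $\gamma<\gamma^*$ we construct ReLU networks of size $n$, depth $O(\log n)$ and uniform error $O(n^{-\gamma})$ (Theorem \ref{thm:main}). For the shape classes of \cite{FHJ}, and in the same norms, the suprema of the exponents compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=2$ & $d=3$ & depth\\
\midrule
\cite[Theorem 3.2]{FHJ} & $q$ & $\sqrt{1+q}-1$ & $O(\log n\log\log n)$\\
Theorem \ref{thm:main} & $2q+2$ & $q+9/4$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{center}
Second, if all modes of the same degree have comparable amplitudes, then no approximation that uses only $n$ linear functionals of the parameters has error $o(n^{-\gamma^*})$ (Theorem \ref{thm:lower}). This includes all networks of size $n$. In particular, the exponent $2q+2$ is optimal. The particular 3D weights in \cite{FHJ} are anisotropic, and we do not claim that $q+9/4$ is optimal for them. Our hypothesis on the medium is compared with that of \cite{FHJ} in Remark \ref{rem:medium}.

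The upper bound follows the second approach and rests on two facts. Discarding the modes of degree above $N$ changes the far field only by about $N^{1-2t}$, and the remaining problem can be solved to any algebraic accuracy in about $N^{d-1}$ operations. Several tools are borrowed. The first fact is a geometric form of the doubling of convergence orders for output functionals \cite{GS}. We derive it from the domain derivative \cite{Kirsch} and the regularizing changes of variables used for water waves \cite{Lannes,ABZ}. For the second fact, we combine a spectral method on a transformed annulus, cf.\ \cite{NS}, with refinement towards the boundary, cf.\ \cite{KM}, and the fast Legendre transform \cite{DrH}. The lower bound exploits that shape Hessians of Dirichlet problems behave like the squared $H^{1/2}$ norm, which is well known in shape optimization \cite{DL}.

Section \ref{sec:prelim} introduces the scattering problem, the shapes and the networks. Section \ref{sec:upper} proves the upper bound and Section \ref{sec:lower} the lower bound. The appendices contain two auxiliary constructions and an application to posterior distributions. Positive constants $c$ and $C$ may vary from line to line. They may depend on the fixed data and fixed exponents, but never on $n$ or the discretization parameters, and in Section \ref{sec:upper} they are uniform over all admissible shapes and observation directions.

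\section{Preliminaries}\label{sec:prelim}

\subsection{The direct scattering problem}

Let $d\in\{2,3\}$, $\Sp=\Sp^{d-1}$ and $k>0$. Let $B$ be an open reference ball, possibly empty. As in \cite{FHJ}, the obstacle $\Om$ varies in a bounded open convex set $B_3$ with $\overline{B_3}\cap\overline B=\emptyset$.

\begin{ass}\label{ass:medium}
The coefficients $\sigma\in W^{1,\infty}(\R^d)$ and $\tau\in L^\infty(\R^d)$ are real, $\inf\sigma>0$, and $\sigma=\tau=1$ outside a compact set. Both are of class $C^\infty$ in $B_3$.
\end{ass}

Let $\Gamma$ be the outgoing solution of $(\Delta+k^2)\Gamma=\delta_0$. We fix an incident field
$$u^{\rm i}(x)=\alpha_1e^{\rmi k\mathbf d\cdot x}+\alpha_2\Gamma(x-\mathbf z),\qquad (\alpha_1,\alpha_2)\ne(0,0),$$
with $\mathbf d\in\Sp$ and $\mathbf z\notin\overline{B_3}\cup\overline B$, where $\sigma=\tau=1$ near $\mathbf z$ if $\alpha_2\neq0$. This covers the plane wave, the point source and their sum, which are the three excitations in \cite{ZG,FHJ}. The total field $u$ solves
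\begin{equation}\label{eq:helm}
(\nabla\cdot\sigma\nabla+k^2\tau)u=\alpha_2\delta_{\mathbf z}\quad\text{in }\R^d\setminus\overline{\Om\cup B},\qquad u=0\quad\text{on }\pa\Om\cup\pa B,
\end{equation}
and $u-u^{\rm i}$ is radiating, that is, it satisfies the Sommerfeld condition. The far-field pattern is defined by $(u-u^{\rm i})(r\hx)=r^{(1-d)/2}e^{\rmi kr}(u^\infty[\Om](\hx)+O(r^{-1}))$ for $\hx\in\Sp$.

Since $\sigma$ is Lipschitz, unique continuation holds: a solution of the homogeneous equation in a connected open set vanishes if it vanishes on a nonempty open subset. Together with Rellich's lemma and the Fredholm alternative, this makes the exterior Dirichlet problem well posed for Lipschitz obstacles with connected complement; see \cite{CK,GPS}.

\begin{remark}\label{rem:medium}
Assumption \ref{ass:medium} requires no analyticity. It includes the continuous piecewise analytic media of \cite{FHJ} whose interfaces avoid $B_3$. The theorem in \cite{FHJ} is stated without this restriction, and we do not treat interfaces in $B_3$. However, the proof of holomorphy \cite[Theorem 3.1]{FHJ} does not cover them either. It uses $\|\tau\circ(T+H)-\tau\circ T-H\cdot\nabla\tau\circ T\|_{L^\infty}=o(\|H\|_{L^\infty})$. If $\tau=1+|x_1|$, $T={\rm id}$ and $H=\epsilon e_1$ near the origin, the left-hand side is at least $2\epsilon$.
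\end{remark}

\subsection{Admissible shape parameters}

Let $\{Y_{\ell,m}\}_m$ be the standard real orthonormal basis of the spherical harmonics of degree $\ell\ge0$. For $d=2$ it consists of the normalized functions $\cos\ell\varphi$ and $\sin\ell\varphi$. Its cardinality $n_\ell$ is comparable to $(\ell+1)^{d-2}$, and $\sum_mY_{\ell,m}^2=n_\ell/|\Sp|$. For $h=\sum h_{\ell,m}Y_{\ell,m}$ we put $\|h\|_{H^s}^2=\sum(\ell+1)^{2s}|h_{\ell,m}|^2$. Let $\Pi_L$ be the span of the harmonics of degree at most $L$, and $P_L$ the $L^2(\Sp)$ projection onto it. For $h\in\Pi_L$, the Cartesian components of the surface gradient $\nabla_{\Sp}h$ lie in $\Pi_{L+1}$. We use the inequalities of Bernstein, Nikolskii and Jackson \cite{DX}: for $L\geq1$, $h\in\Pi_L$ and $F\in C^j(\Sp)$,
\begin{equation}\label{eq:BNJ}
\|h\|_{C^j}\le CL^j\|h\|_{L^\infty}\le CL^{j+\frac{d-1}2}\|h\|_{L^2},\qquad \dist_{L^\infty}(F,\Pi_L)\le CL^{-j}\|F\|_{C^j}.
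\end{equation}

The obstacles are $\Om(\Ba,\rho)=\{\Ba+r\omega:\omega\in\Sp,\ 0\le r<e^{\rho(\omega)}\}$, where
$$\Ba=\Ba_0+w\widehat{\Ba},\qquad \rho=\sum_{\ell,m}w_{\ell,m}\widehat b_{\ell,m}Y_{\ell,m},\qquad \et=(\widehat\Ba,\widehat{\mathbf b})\in[-1,1]^{\mathbb N}.$$
The weights $w,w_{\ell,m}\ge0$ are fixed, and the entries of $\widehat{\mathbf b}$ are ordered by degree. We write $\mathcal A$ and $\cR$ for the sets of all such $\Ba$ and $\rho$, and put $\cR_N=\cR\cap\Pi_N$ and $\cR_\circ=\bigcup_N\cR_N$. The forward map is
$$U(\et)=u^\infty[\Om(\Ba,\rho)].$$

\begin{ass}\label{ass:shape}
For some $t>(d+1)/2$ there holds $\sum_mw_{\ell,m}^2\le C(\ell+1)^{-2t-1}$ for all $\ell$. All obstacles $\Om(\Ba,\rho)$ with $(\Ba,\rho)\in\mathcal A\times\cR$ lie in one compact subset of $B_3$.
\end{ass}

\begin{proposition}\label{prop:weights}
The shape classes of \cite[Lemma 3.5 and Theorem 3.2]{FHJ} with index $q>0$ satisfy Assumption \ref{ass:shape}, with $t=q+3/2$ if $d=2$ and $t=q+11/4$ if $d=3$.
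\end{proposition}
\begin{proof}
The obstacles in \cite{FHJ} keep a fixed distance from $\pa B_3$. In 2D the weights there satisfy $w_{\ell,m}\le C(\ell+1)^{-2-q}$, so that we can take $2t+1=4+2q$. In 3D they satisfy
$$w_{\ell,m}\le C(\ell+1)^{-\frac32-q}\binom{\ell+|m|}{2|m|}^{-\frac12}\frac{(|m|+1)^{1/4}}{\ell^2+m^2-\ell|m|+1}\le C(\ell+1)^{-\frac{13}4-q}\binom{\ell+|m|}{2|m|}^{-\frac12}.$$
The binomial coefficient is at least $\ell$ for $0<|m|<\ell$. Hence the sum of its reciprocals over $|m|\le\ell$ is at most $5$, and we can take $2t+1=13/2+2q$.
\end{proof}

Assumptions \ref{ass:medium} and \ref{ass:shape} are in force from now on. We fix
$$\tfrac{d+1}2<s<t,\qquad 0<\alpha<\min\{1,s-\tfrac{d+1}2\}.$$
The set $\cR$ is convex, $P_N\cR=\cR_N$, and $\|\rho-P_N\rho\|_{H^s}\le CN^{s-t}$ for $\rho\in\cR$. Thus $\cR$ is compact in $H^s(\Sp)$, and hence in $C^{1,\alpha}(\Sp)$.

\subsection{ReLU networks}

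A ReLU network alternates affine maps with the componentwise activation $x\mapsto x_+$. Its depth is the number of affine maps, and its size is the number of nonzero weights and biases. We identify $\mathbb C$ with $\R^2$. Since $x=x_+-(-x)_+$, a product of $j$ matrices with $S$ nonzero entries in total is realized exactly with depth $j$ and size $O(S)$. For the same reason, sizes add up to an absolute factor under composition and parallelization, if we charge $O(1)$ for carrying one number through one layer \cite{PV}. The next lemma is a variant of constructions in \cite{Yarotsky,PV,GKP}, and is proved in Appendix \ref{app:nn}.

\begin{lemma}\label{lem:nn}
Fix $p\in\mathbb N$, $M\geq1$ and a closed cube $X\subset\R^{d'}$. For every integer $K\ge2$ the following hold.
\begin{itemize}
\item[\rm(i)] A network of depth $C$ and size $CK$ approximates $(x,y)\mapsto xy$ in $W^{1,\infty}([-M,M]^2)$ with error $CK^{-p}$.
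\item[\rm(ii)] There are at most $CK^{d'}$ points $\xi_i\in X$ and a network $\Psi(\xi,(z_i)_i)$ of depth $C$ and size $CK^{d'+1}$ with the following property. If $\|F\|_{C^{p+1}(X)}\le M$ and $|z_i-F(\xi_i)|\le\epsilon\le1$ for all $i$, then
$$\|F-\Psi(\cdot,(z_i)_i)\|_{W^{1,\infty}(X)}\le C(K^{-p}+K\epsilon).$$
\end{itemize}
\end{lemma}

\section{Expression rates of DNN surrogates}\label{sec:upper}

The proof of the upper bound has four steps.
\begin{itemize}
\item[Step 1.] We transfer the problem to a fixed annulus and prove uniform stability and regularity (Lemmas \ref{lem:stab} and \ref{lem:reg}).
\item[Step 2.] We show that the far field is Lipschitz continuous in $\rho$ for the negative norm of $H^{1-s}(\Sp)$, which controls the truncation of $\rho$ (Proposition \ref{prop:trunc}).
\item[Step 3.] For truncated shapes we construct a Galerkin method of nearly linear cost and emulate it by a network (Lemma \ref{lem:gal} and Proposition \ref{prop:emul}).
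\item[Step 4.] We interpolate in the center and the observation direction (Theorem \ref{thm:main}).
\end{itemize}

\subsection{Reformulation on a bounded domain}

Choose an open convex set $G$ with $C^\infty$ boundary such that $\overline G\subset B_3$ and all obstacles lie in one compact subset of $G$. Choose a ball $B_{\rm o}$ containing $\overline G$, $\overline B$ and the supports of $\sigma-1$ and $\tau-1$. Normals $\nu$ point out of $\Om$, $G$ and $B_{\rm o}$. All pairings $\langle\cdot,\cdot\rangle$ are bilinear.

For $\phi\in H^{1/2}(\pa G)$, let $\cE\phi$ be the radiating solution of the homogeneous equation outside $\overline{G\cup B}$ with boundary values $\phi$ on $\pa G$ and $0$ on $\pa B$. Put $\Lambda\phi=-\sigma\pa_\nu\cE\phi\in H^{-1/2}(\pa G)$. By Green's formula, the bounded operator $\Lambda$ is symmetric. Radiating solutions satisfy $\Re\int_{\pa B_{\rm o}}\overline v\,\pa_\nu v\le0$ \cite[Corollary 3.1]{CM}, and therefore
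\begin{equation}\label{eq:garding}
\Re\langle\Lambda\phi,\overline\phi\rangle\ge-C\|\cE\phi\|^2_{L^2(B_{\rm o}\setminus(G\cup B))}.
\end{equation}
Let $D=G\setminus\overline\Om$, $\cH(D)=\{v\in H^1(D):v|_{\pa\Om}=0\}$ and
$$a_D(v,\phi)=\int_D(\sigma\nabla v\cdot\nabla\phi-k^2\tau v\phi)\dd x+\langle\Lambda v,\phi\rangle.$$
Let $u_G$ be the total field when $\Om$ is replaced by $G$, and $f=\sigma\pa_\nu u_G|_{\pa G}$. Outside $G$ we have $u=u_G+\cE(u|_{\pa G})$. Consequently,
\begin{equation}\label{eq:weak}
a_D(u,\phi)=\langle f,\phi\rangle\quad\forall\phi\in\cH(D),\qquad u^\infty[\Om](\hx)=u^\infty[G](\hx)+\langle g_{\hx},u\rangle,
\end{equation}
where $\langle g_{\hx},\phi\rangle$ is the far field of $\cE\phi$ at $\hx$. With a constant $c_d\ne0$, it is given by \cite{CK}
$$\langle g_{\hx},\phi\rangle=c_d\int_{\pa B_{\rm o}}\big(\cE\phi\,\pa_\nu e^{-\rmi k\hx\cdot x}-e^{-\rmi k\hx\cdot x}\pa_\nu\cE\phi\big).$$
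In particular, $\hx\mapsto g_{\hx}\in H^{-1/2}(\pa G)$ is smooth. Neither $f$ nor $g_{\hx}$ depends on $\Om$.

In the last integral, the plane wave may be replaced by its total field $u_G^*$ for the obstacle $G\cup B$, because the difference is radiating. Green's formula then gives $g_{\hx}=c_d\sigma\pa_\nu u_G^*$. Let $u^*$ be $c_d$ times the total field of the same plane wave for $\Om\cup B$. It solves the adjoint problem $a_D(u^*,\phi)=\langle g_{\hx},\phi\rangle$, and every estimate for $u$ below holds for $u^*$ as well. For fixed $\Ba$ and $\hx$ we abbreviate
$$J(\rho)=\langle g_{\hx},u\rangle.$$

\subsection{Domain transformation}

We identify the annulus $Z=\{1<|x|<2\}$ with $\Sp\times(0,1)$ through $x=(1+y)\omega$. Define $R(\Ba,\omega)>0$ by $\Ba+R(\Ba,\omega)\omega\in\pa G$. This function is smooth, and $R-e^\rho\ge c_0>0$ for all admissible shapes. Hence
\begin{equation}\label{eq:Phi}
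\Phi(\omega,y)=\Ba+r_\rho(\omega,y)\omega,\qquad r_\rho=(1-y)e^{\rho(\omega)}+yR(\Ba,\omega),
\end{equation}
maps $\overline Z$ onto $\overline D$, with uniform bounds on $\|\Phi\|_{C^{1,\alpha}}$ and on the inverse Jacobian. Let $\cH=\{v\in H^1(Z):v|_{y=0}=0\}$, with the norm
$$\|v\|_{\cH}^2=\int_0^1\!\!\int_{\Sp}|\cD v|^2\dd\omega\dd y,\qquad \cD v=(v,\pa_yv,\nabla_{\Sp}v).$$
With $r=r_\rho$ and $r_y=\pa_yr$, the volume element becomes $r^{d-1}r_y\dd\omega\dd y$, and the gradient of $v\circ\Phi^{-1}$ becomes $r^{-1}\nabla_{\Sp}v+r_y^{-1}\pa_yv\,(\omega-r^{-1}\nabla_{\Sp}r)$. Thus $\widehat u=u\circ\Phi$ solves a problem with the symmetric form
\begin{equation}\label{eq:form}
\widehat a(v,\phi)=\int_0^1\!\!\int_{\Sp}\mathsf A\,\cD v\cdot\cD\phi\dd\omega\dd y+\langle\Lambda(v\circ\Phi^{-1}),\phi\circ\Phi^{-1}\rangle,
\end{equation}
where $\mathsf A(\omega,y)=\mathsf F(\Ba,\omega,y,\rho(\omega),\nabla_{\Sp}\rho(\omega))$. The real matrix function $\mathsf F$ is smooth near the compact set of arguments that occur. After a cutoff, we may assume that it is smooth everywhere, with bounded derivatives. Since $\Phi(\cdot,1)$ does not depend on $\rho$, neither do the boundary term in \eqref{eq:form} and the pullbacks of $f$ and $g_{\hx}$.

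\begin{lemma}\label{lem:stab}
Let $V_j\subset\cH$ be closed subspaces with $\dist(\phi,V_j)\to0$ for each $\phi\in\cH$. There are $c>0$ and $j_0$ such that, for all $j\ge j_0$ and $(\Ba,\rho)\in\mathcal A\times\cR$,
$$\sup_{\phi\in V_j,\,\|\phi\|_{\cH}=1}|\widehat a(v,\phi)|\ge c\|v\|_{\cH}\qquad\forall v\in V_j.$$
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, there are shapes $(\Ba_j,\rho_j)\to(\Ba,\rho)$ in $\R^d\times C^1(\Sp)$ and unit vectors $v_j\in V_j$ with $v_j\rightharpoonup v$ for which the supremum tends to zero. The matrices $\mathsf A_j$ converge uniformly. The traces of $v_j\circ\Phi_j^{-1}$ on $\pa G$ are bounded in $H^{1/2}$ and converge in $L^2$, hence weakly in $H^{1/2}$. For smooth $\phi\in\cH$, the traces of $\phi\circ\Phi_j^{-1}$ converge strongly in $H^{1/2}$. Approximating $\phi$ from $V_j$, we obtain $\widehat a(v,\phi)=0$.

Thus $v\circ\Phi^{-1}$, continued by $\cE$, is a radiating solution with zero Dirichlet data, and so $v=0$. By compact embedding, $\|v_j\|_{L^2(Z)}$ and the corresponding right-hand sides of \eqref{eq:garding} tend to zero. It follows that $\liminf\Re\,\widehat a_j(v_j,\overline{v_j})>0$. This is a contradiction when $\overline{v_j}\in V_j$. The latter holds under our convention, in force in this lemma and below, that subspaces of $\cH$ are closed under complex conjugation.
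\end{proof}

Taking $V_j=\cH$ and using symmetry, we see that the operators induced by $\widehat a$ and $a_D$ have uniformly bounded inverses. In particular, $J$ is continuous on $\cR$ for the $C^1$ norm.

We next use two standard estimates. For $\beta\ge0$, smooth $F$, and real vector-valued $v$ in the second inequality,
\begin{equation}\label{eq:moser}
\begin{split}
\|v\phi\|_{H^\beta(Z)}&\le C(\|v\|_{L^\infty}\|\phi\|_{H^\beta}+\|v\|_{H^\beta}\|\phi\|_{L^\infty}),\\
\|F(v)\|_{H^\beta(Z)}&\le C(F,\|v\|_{L^\infty})(1+\|v\|_{H^\beta}).
\end{split}
\end{equation}
They follow by extension from their versions on $\R^d$ \cite[Section 2.8]{BCD}.

\begin{lemma}\label{lem:reg}
Let $(\Ba,\rho)\in\mathcal A\times\cR_\circ$.
\begin{itemize}
\item[\rm(i)] For $j\ge0$ and $x\in\overline G\setminus\overline\Om$ there holds $|\nabla^ju(x)|\le C_j\dist(x,\pa\Om)^{1-j}$.
\item[\rm(ii)] Let $T:\overline Z\to\overline D$ be a smooth diffeomorphism with $\|T\|_{C^{1,\alpha}}\le M$ and $|\det\nabla T|\ge M^{-1}$. Then, for every real $\beta\ge2$,
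$$\|u\circ T\|_{H^\beta(Z)}\le C(\beta,M)(1+\|T\|_{H^\beta(Z)}).$$
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:stab}, $u$ is uniformly bounded in $H^1(D)$ and in $H^1$ of a fixed two-sided neighborhood of $\pa G$. Interior regularity bounds all its derivatives near $\pa G$. On $Z$, the function $\widehat u$ solves a uniformly elliptic equation in divergence form, with coefficients bounded in $C^{0,\alpha}$ and boundary values bounded in $C^2$. The global $L^\infty$ and $C^{1,\alpha}$ estimates \cite[Theorems 8.15 and 8.33]{GT} give $|\nabla u|\le C$ in $D$. The segment from $x$ to a nearest point of $\pa\Om$ lies in $\overline D$, so $|u(x)|\le C\dist(x,\pa\Om)$. Rescaled interior estimates on balls of radius $c\dist(x,\pa\Om)$ give the claim.

(ii) The smooth function $v=u\circ T$ satisfies $\nabla\cdot A\nabla v+bv=0$, where $A$ and $b$ are smooth functions of $(T,\nabla T)$. The matrix $A$ is symmetric, uniformly elliptic and bounded in $C^{0,\alpha}$. Put $\Theta=1+\|T\|_{H^\beta}$ and $v_1=(\chi u)\circ T$, where $\chi$ is a fixed cutoff supported near $\pa G$ and equal to one on it. By (i) and \eqref{eq:moser},
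$$\|A\|_{H^{\beta-1}}+\|b\|_{H^{\beta-1}}+\|v_1\|_{H^\beta}\le C\Theta,\qquad \|v\|_{C^1}+\|v_1\|_{C^1}\le C.$$
The function $v_0=v-v_1$ vanishes on $\pa Z$. Take a finite partition of unity $\{\zeta_i\}$ subordinate to balls of radius $\epsilon$ with centers $x_i\in\overline Z$. Take cutoffs $0\le\widetilde\zeta_i\le1$ that equal one on these balls and are supported in their doubles. Then
\begin{align*}
\nabla\cdot A(x_i)\nabla(\zeta_iv_0)={}&\nabla\cdot\big(\widetilde\zeta_i(A(x_i)-A)\nabla(\zeta_iv_0)\big)+\nabla\cdot(v_0A\nabla\zeta_i)\\
&+A\nabla v_0\cdot\nabla\zeta_i-\zeta_i(bv+\nabla\cdot A\nabla v_1).
\end{align*}
The Dirichlet solution operator on $Z$ for the constant matrix $A(x_i)$ maps $H^{\beta-2}$ to $H^\beta$, with a uniform bound. By \eqref{eq:moser},
$$\|\zeta_iv_0\|_{H^\beta}\le C\epsilon^\alpha\|\zeta_iv_0\|_{H^\beta}+C_\epsilon(\Theta+\|v_0\|_{H^{\beta-1}}),$$
with $C$ independent of $\epsilon$. Fix $\epsilon$ with $C\epsilon^\alpha\le1/2$ and sum over $i$. Finally, absorb $\|v_0\|_{H^{\beta-1}}$ by interpolation between $H^\beta$ and $L^2$.
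\end{proof}

\subsection{Truncation of the shape parameters}

We recall the domain derivative, cf.\ \cite{Kirsch}. Let $\rho\in\cR_\circ$ and let $h\in C^\infty(\Sp)$ be real. Choose a real $H\in C^\infty(\overline D)$ that vanishes near $\pa G$ and satisfies $H(\Ba+e^{\rho(\omega)}\omega)=h(\omega)$. If $\|\epsilon H\|_{C^1}$ is small, then
\begin{equation}\label{eq:Teps}
T_\epsilon(x)=\Ba+e^{\epsilon H(x)}(x-\Ba)
\end{equation}
is a diffeomorphism from $\overline D$ onto the corresponding set for $\rho+\epsilon h$. Let $u_\epsilon$ be the total field for that shape. The pulled back equation depends smoothly on $\epsilon$. By invertibility and elliptic regularity, so does $u_\epsilon\circ T_\epsilon$, in every $C^j(\overline D)$. Hence $u'=\pa_\epsilon u_\epsilon|_{\epsilon=0}$ is the radiating solution that vanishes on $\pa B$ and satisfies
\begin{equation}\label{eq:uprime}
u'=-\kappa h\,\pa_\nu u\quad\text{on }\pa\Om,\qquad \kappa=e^\rho\,\omega\cdot\nu>0.
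\end{equation}
Green's formula gives $0=a_D(u',u^*)=\langle g_{\hx},u'\rangle-\int_{\pa\Om}\sigma u'\pa_\nu u^*$. The surface measure on $\pa\Om$ is $\kappa^{-1}e^{d\rho}\dd\omega$, and $\nabla u$, $\nabla u^*$ are normal there. Therefore
\begin{equation}\label{eq:hadamard}
\pa_\epsilon J(\rho+\epsilon h)|_{\epsilon=0}=\int_{\Sp}\cG_\rho h\dd\omega,\qquad \cG_\rho(\omega)=-e^{d\rho(\omega)}(\sigma\nabla u\cdot\nabla u^*)(\Ba+e^{\rho(\omega)}\omega).
\end{equation}

\begin{proposition}\label{prop:trunc}
For all $\rho,\widetilde\rho\in\cR$ there holds $|J(\rho)-J(\widetilde\rho)|\le C\|\rho-\widetilde\rho\|_{H^{1-s}}$. In particular,
$$|J(\rho)-J(P_N\rho)|\le CN^{1-2s}.$$
\end{proposition}
\begin{proof}
We first show that $\|\cG_\rho\|_{H^{s-1}}\le C$ for $\rho\in\cR_\circ$. For this we replace $\Phi$ by a map that is half a derivative smoother, as in \cite{Lannes,ABZ}. Let $\mathsf X:H^s(\Sp)\to H^{s+1/2}(Z)$ be a bounded linear extension from $\{y=0\}$ that preserves smoothness and vanishes at $y=1$. Put
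$$T(\omega,y)=\Ba+\widetilde r(\omega,y)\omega,\qquad \widetilde r=r_{P_{N_0}\rho}+\mathsf X(e^\rho-e^{P_{N_0}\rho}).$$
As $N_0\to\infty$, the last term tends to zero in $H^{s+1/2}(Z)\subset C^{1,\alpha}(\overline Z)$, uniformly in $\rho$. Fix $N_0$, independent of the shape, such that $\pa_y\widetilde r\ge c_0/2$. Since $\widetilde r=e^\rho$ at $y=0$ and $\widetilde r=R$ at $y=1$, the map $T$ is a diffeomorphism of $\overline Z$ onto $\overline D$. Its Jacobian determinant is bounded away from zero, and $\|T\|_{H^{s+1/2}}\le C$.

Lemma \ref{lem:reg}(ii) now bounds $u\circ T$ and $u^*\circ T$ in $H^{s+1/2}(Z)$. Since $s-1/2>d/2$, the space $H^{s-1/2}(Z)$ is an algebra. By the chain rule and \eqref{eq:moser}, $\widetilde r^{\,d}(\sigma\nabla u\cdot\nabla u^*)\circ T$ is bounded in it. Its trace at $y=0$ is $-\cG_\rho$, which proves the bound.

For $\rho,\widetilde\rho\in\cR_\circ$, the Lipschitz estimate follows by integrating \eqref{eq:hadamard} along the segment between them. It extends to $\cR$ by continuity. Finally, $\|\rho-P_N\rho\|_{H^{1-s}}\le N^{1-2s}\|\rho\|_{H^s}$.
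\end{proof}

\subsection{A Galerkin method and its emulation}

Fix integers $\mu\ge1$ and $p\ge2\mu(2s-1)$. For a large integer $K\ge4$ put
\begin{equation}\label{eq:param}
N=K^\mu,\qquad L=KN,\qquad Q=K^2N,\qquad\text{so that}\quad K^{-p/2}\le N^{1-2s}.
\end{equation}
Constants may depend on $\mu$ and $p$. In the end $\mu$ will be large, so that a fixed power of $K$ is a small power of $N$.

Let $X_K$ be the space of continuous piecewise polynomials of degree $p$ on the mesh $y_i=(i/K)^p$, $0\le i\le K$. Let $\mathcal I$ be Lagrange interpolation onto $X_K$, with $p+1$ equispaced nodes in each closed cell. The trial space is
$$V_K=\{v\in\Pi_L\otimes X_K:\ v(\cdot,0)=0,\ v(\cdot,1)\in\Pi_K\}.$$
The last condition keeps the matrix of the nonlocal operator $\Lambda$ small. For smooth $\phi\in\cH$ we have $V_K\ni P_K\mathcal I\phi\to\phi$, so Lemma \ref{lem:stab} applies. For large $K$, the Galerkin solution $\widehat u_K\in V_K$ therefore exists and is uniformly quasi-optimal.

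\begin{lemma}\label{lem:gal}
For large $K$ and $\rho\in\cR_N$ there holds $\|\widehat u-\widehat u_K\|_{\cH}\le CK^{-p/2}$.
\end{lemma}
\begin{proof}
The function $P_L\mathcal I\widehat u-y(P_L-P_K)\widehat u(\cdot,1)$ belongs to $V_K$, and $P_L$ is an orthogonal projection in $\cH$. Hence
$$\dist(\widehat u,V_K)\le\|\widehat u-P_L\widehat u\|_{\cH}+\|\widehat u-\mathcal I\widehat u\|_{\cH}+C\|(1-P_K)\widehat u(\cdot,1)\|_{H^1}.$$
The last term is $O(K^{-p})$, because $\widehat u(\cdot,1)$ is bounded in $C^{p+1}(\Sp)$. By Lemma \ref{lem:reg}(ii) with $T=\Phi$ and by \eqref{eq:moser}, the first term is at most
$$CL^{-p}\|\widehat u\|_{H^{p+1}(Z)}\le CL^{-p}(1+\|\rho\|_{H^{p+1}})\le C(N/L)^p=CK^{-p}.$$
For the second term, note that $\Phi$ is affine in $y$, that $\pa_y\Phi$ is bounded in $C^1(\Sp)$, and that $\dist(\Phi(\omega,y),\pa\Om)\ge cy$. Lemma \ref{lem:reg}(i) thus gives $|\pa_y^j\cD\widehat u|\le C_jy^{-j}$. On the first cell, of length $K^{-p}$, this implies $|\cD(\widehat u-\mathcal I\widehat u)|\le C$. For $i\ge1$, the cell $[y_i,y_{i+1}]$ has length $\Delta_i\le Cy_i/i$, and there $|\cD(\widehat u-\mathcal I\widehat u)|\le C(\Delta_i/y_i)^p\le Ci^{-p}$. Therefore
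\[\|\widehat u-\mathcal I\widehat u\|_{\cH}^2\le CK^{-p}+CK^{-p}\sum_{i\ge1}i^{p-1}i^{-2p}\le CK^{-p}.\qedhere\]
\end{proof}

We discretize the integral in \eqref{eq:form} by a product rule. In $y$ we take $2p$ Gauss points per cell, and in the azimuth $\varphi$ the trapezoidal rule with $Q$ points. If $d=3$, we take in $\cos\theta$ the interpolatory rule at $\theta_j=(2j+1)\pi/(2Q)$, $0\le j<Q$, whose weights are positive \cite{Fejer}. The product rule has $n_{\rm q}\le CK^5N^{d-1}$ nodes $x_i$ and positive weights $\varpi_i$. Since $Q>3L+2$, it is exact for products of elements of $\Pi_{3L+2}$ and piecewise polynomials of degree $3p$.

Different harmonics are orthogonal in $\cH$. Orthonormalizing the radial factors for each $(\ell,m)$ gives a real orthonormal basis of $V_K$ of the form $Y_{\ell,m}(\omega)\phi_{\ell,j}(y)$. Let $\mathbf E$ map the coefficient vector of $v\in V_K$ to $(\sqrt{\varpi_i}\,\cD v(x_i))_i$. By exactness, $\mathbf E$ is an isometry. The following lemma is proved in Appendix \ref{app:fast}.

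\begin{lemma}\label{lem:fast}
The matrix $\mathbf E$ is a product of at most $C$ matrices with at most $CK^7N^{d-1}$ nonzero entries in total. The same holds for $\mathbf E^\top$, and for the map from the coefficients of $\rho\in\Pi_N$ to the values of $(\rho,\nabla_{\Sp}\rho)$ at the nodes.
\end{lemma}

\begin{proposition}\label{prop:emul}
For large $K$ and each $(\Ba,\hx)\in\mathcal A\times\Sp$, there is a ReLU network with input $(\widehat b_{\ell,m})_{\ell\le N}$, size at most $CK^{10}N^{d-1}$ and depth at most $C\log K$ that approximates $u^\infty[\Om(\Ba,\rho)](\hx)$ with error at most $CN^{1-2s}$ for all $\rho\in\cR$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:trunc} we may assume $\rho\in\cR_N$. Let $\mathbf A$, $\mathbf f$ and $\mathbf g$ represent $\widehat a$, $f$ and $g_{\hx}$ in the orthonormal basis, and let $\boldsymbol\Lambda$ represent the boundary term in \eqref{eq:form}. The singular values of $\mathbf A$ lie in $[c,C]$, and $|\mathbf f|+|\mathbf g|\le C$. By Lemma \ref{lem:gal},
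\begin{equation}\label{eq:Jgal}
|J(\rho)-\mathbf g^\top\mathbf A^{-1}\mathbf f|\le CK^{-p/2}.
\end{equation}
The quantities $\mathbf f$, $\mathbf g$ and $\boldsymbol\Lambda$ do not depend on $\rho$, so they can serve as weights. Only $O(K^d)$ basis functions are nonzero at $y=1$, so $\boldsymbol\Lambda$ has $O(K^{2d})$ nonzero entries.

\emph{Quadrature.} The functions $\rho$ and $\nabla_{\Sp}\rho$ are uniformly bounded and of degree at most $N+1$. By \eqref{eq:BNJ} and the chain rule, $\|\mathsf A(\cdot,y)\|_{C^p(\Sp)}\le CN^p$. Also $|\pa_y^p\mathsf A|\le C$, and the cells have length at most $p/K$. Interpolate $\mathsf A$ in $y$ and apply Jackson's inequality at each Lagrange node. This gives a matrix $\mathsf A^\sharp$ with entries in $\Pi_L\otimes X_K$ and $\|\mathsf A-\mathsf A^\sharp\|_{L^\infty}\le CK^{-p}$. The rule integrates $\mathsf A^\sharp\cD v\cdot\cD\phi$ exactly for $v,\phi\in V_K$. Since $\mathbf E$ is an isometry, we obtain in the spectral norm
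$$\|\mathbf A-\mathbf E^\top\operatorname{diag}(\mathsf A(x_i))\mathbf E-\boldsymbol\Lambda\|\le CK^{-p}.$$

\emph{Coefficients.} The network first computes $(\rho,\nabla_{\Sp}\rho)$ at all nodes by Lemma \ref{lem:fast}. At each node, we apply Lemma \ref{lem:nn}(ii), with $d'=d+1$ and $\epsilon=0$, to the entries of $\mathsf F(\Ba,x_i,\cdot)$. This yields matrices $\widetilde{\mathsf A}_i=\mathsf A(x_i)+O(K^{-p})$, with bounded depth and total size $Cn_{\rm q}K^{d+2}\le CK^{10}N^{d-1}$. Put $\widetilde{\mathbf A}=\mathbf E^\top\operatorname{diag}(\widetilde{\mathsf A}_i)\mathbf E+\boldsymbol\Lambda$. Then $\|\widetilde{\mathbf A}-\mathbf A\|\le CK^{-p}$. For large $K$ the singular values of $\widetilde{\mathbf A}$ lie in a fixed interval $[c_1,C_1]$, and $\Bv=\widetilde{\mathbf A}^{-1}\mathbf f$ satisfies $|\Bv-\mathbf A^{-1}\mathbf f|\le CK^{-p}$.

\emph{Iteration.} Richardson's method for the normal equations,
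$$\Bv_0=0,\qquad \Bv_{j+1}=\Bv_j+C_1^{-2}\widetilde{\mathbf A}^*(\mathbf f-\widetilde{\mathbf A}\Bv_j),$$
contracts the distance to $\Bv$ by the factor $\vartheta=1-c_1^2/C_1^2<1$. One step consists of two applications each of $\mathbf E$ and $\mathbf E^\top$, one each of $\boldsymbol\Lambda$ and $\boldsymbol\Lambda^*$, and $O(n_{\rm q})$ scalar multiplications. We replace the multiplications by the network of Lemma \ref{lem:nn}(i) with accuracy $CK^{-p}n_{\rm q}^{-1/2}$. This is possible because $n_{\rm q}$ is bounded by a fixed power of $K$.

Let $\widetilde\Bv_j$ be the computed iterates. As long as $|\widetilde\Bv_j-\Bv|\le|\Bv|+1$, all factors are bounded by a fixed $M$, again because $\mathbf E$ is an isometry, and the step is carried out with Euclidean error $CK^{-p}$. For large $K$, induction therefore gives
$$|\widetilde\Bv_j-\Bv|\le\vartheta^j|\Bv|+C(1-\vartheta)^{-1}K^{-p}\qquad\forall j\ge0.$$
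After $j=O(\log K)$ steps the right-hand side is $O(K^{-p})$. The network outputs $u^\infty[G](\hx)+\mathbf g^\top\widetilde\Bv_j$, and \eqref{eq:weak}, \eqref{eq:param} and \eqref{eq:Jgal} give the error bound. Each step has bounded depth and size $CK^7N^{d-1}$, including the cost of carrying the matrices $\widetilde{\mathsf A}_i$. This gives the bounds on size and depth.
\end{proof}

\subsection{Expression rates}

We can now prove the main result. Recall that $\gamma^*=(2t-1)/(d-1)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:medium} and \ref{ass:shape} hold, and let $0<\gamma<\gamma^*$. There is $C>0$ such that for every $n\ge2$ there is a ReLU network $U_n$, with input in $[-1,1]^n\times\Sp$ and output in $\R^2$, that satisfies $\operatorname{size}(U_n)\le n$, $\operatorname{depth}(U_n)\le C\log n$ and
$$\sup_{\et\in[-1,1]^{\mathbb N}}\|U(\et)-U_n(\eta_1,\dots,\eta_n,\cdot)\|_{W^{1,\infty}(\Sp)}\le Cn^{-\gamma}.$$
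For the shape classes of \cite{FHJ}, this holds for all $\gamma<2q+2$ if $d=2$, and for all $\gamma<q+9/4$ if $d=3$.
\end{theorem}
\begin{proof}
Choose $s$ so close to $t$, and $\mu$ so large, that
\begin{equation}\label{eq:mu}
\mu(2s-1)-1\ge\gamma\,(\mu(d-1)+16).
\end{equation}
We first check smoothness in the center. Let $\chi\in C_c^\infty(G)$ equal one near all obstacles. For small $\mathbf e\in\R^d$, the map $x\mapsto x+\chi(x)\mathbf e$ takes $G\setminus\overline{\Om(\Ba,\rho)}$ onto $G\setminus\overline{\Om(\Ba+\mathbf e,\rho)}$. The pulled back coefficients are smooth functions of $(x,\mathbf e)$ that do not involve $\rho$, and $\Lambda$, $f$ and $g_{\hx}$ are unchanged. By Lemma \ref{lem:stab} and \eqref{eq:weak}, each derivative of $u^\infty[\Om(\Ba,\rho)](\hx)$ in $(\Ba,\hx)$ is therefore bounded uniformly in $\rho\in\cR$.

Take $\chi_1\in C_c^\infty((1/2,2))$ with $\chi_1(1)=1$. The functions
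$$F_\rho(\widehat\Ba,x)=\chi_1(|x|)\,u^\infty[\Om(\Ba_0+w\widehat\Ba,\rho)](x/|x|),\qquad\rho\in\cR,$$
form a bounded set in $C^{p+1}([-1,1]^{2d})$. Apply Lemma \ref{lem:nn}(ii) with $d'=2d$. For each of the $O(K^6)$ points $\xi_i$, Proposition \ref{prop:emul} gives a network that computes $F_\rho(\xi_i)$ up to $CN^{1-2s}$. We run these networks in parallel and feed their outputs into $\Psi$. The result has depth $C\log K$, size at most $C_2K^{16}N^{d-1}=C_2K^{\mu(d-1)+16}$, and $W^{1,\infty}$ error at most
$$C(K^{-p}+KN^{1-2s})\le CK^{1-\mu(2s-1)}.$$
This is a Lipschitz bound on a cube, so it persists on restriction to $x\in\Sp$.

Let $K$ be the largest integer with $C_2K^{\mu(d-1)+16}\le n$. For large $n$, the $d+\dim\Pi_N$ parameters that are used are among the first $n$, and \eqref{eq:mu} gives the error $Cn^{-\gamma}$. For the finitely many remaining $n$ we take the zero network. The last assertion follows from Proposition \ref{prop:weights}.
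\end{proof}

\begin{remark}[Convergence rate]
Freezing the direction gives the same rate for $U(\cdot)(\hx)$, so both estimates of \cite[Theorem 3.2]{FHJ} are improved. Sharper summability estimates alone would not give this gain. For $w_{\ell,m}\asymp(\ell+1)^{-t-(d-1)/2}$, the bound $\|Y_{\ell,m}\|_{C^1}\ge c\ell$ shows that $(w_{\ell,m}\|Y_{\ell,m}\|_{C^1})$ lies in $\ell^{p_0}$ only if
$$\frac1{p_0}-1<\gamma_{\rm hol}:=\frac{t-1}{d-1}-\frac12,\qquad\text{whereas}\qquad\gamma^*=2\gamma_{\rm hol}+\frac d{d-1}.$$
\end{remark}

\section{Optimality of the rates}\label{sec:lower}

For a function $F:[-1,1]^{\mathbb N}\to\mathbb C$, define
$$e_n(F)=\inf_{\mathsf L,\,\Xi}\ \sup_{\et\in[-1,1]^{\mathbb N}}|F(\et)-\Xi(\mathsf L\et)|,$$
where $\mathsf L:\ell^\infty\to\R^n$ is linear and $\Xi:\R^n\to\mathbb C$ is arbitrary. A network of size at most $n$ has the form $\Xi\circ\mathsf L$, since its first weight matrix has at most $n$ nonzero rows. So does every network whose first hidden layer has width at most $n$. In this section we assume in addition that the decay is isotropic:
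\begin{equation}\label{eq:iso}
w_{\ell,m}\ge c_w(\ell+1)^{-t-(d-1)/2}\quad\text{for all }\ell,m,\text{ with }c_w>0.
\end{equation}
This is compatible with Assumption \ref{ass:shape}. In 2D it holds for the weights $w_{\ell,m}\asymp(\ell+1)^{-2-q}$, the largest allowed in \cite{FHJ}. We shall construct a perturbation that $\mathsf L$ does not detect and on which the shape Hessian is large.

\subsection{The shape Hessian}

Fix $\Ba$, $\hx$, $0<\delta<1$ and $\rho_0\in(1-\delta)\cR_\circ$. Constants may now depend on these choices, and elements of $\Pi_L$ are taken real. We identify the smooth boundary $\pa\Om$ of $\Om(\Ba,\rho_0)$ with $\Sp$ and write $\cG=\cG_{\rho_0}$.

Let $\mathcal N$ map Dirichlet data on $\pa\Om$ to the normal derivative of the radiating solution that vanishes on $\pa B$. The coefficients are smooth near $\pa\Om$, so $\mathcal N$ is a classical elliptic pseudodifferential operator of order one with principal symbol $-|\xi|$ in the metric of $\pa\Om$; see \cite[Chapter 7, Section 11]{Taylor}. The medium away from $\pa\Om$ contributes only a smoothing operator. Differentiating \eqref{eq:hadamard} and using \eqref{eq:uprime} for $u$ and $u^*$, we obtain the second domain derivative (cf.\ \cite{HR})
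\begin{gather*}
\pa_\epsilon^2J(\rho_0+\epsilon h)|_{\epsilon=0}=\int_{\Sp}h\,\mathsf Qh\dd\omega,\\
\mathsf Qh=e^{d\rho_0}\sigma\big(\pa_\nu u^*\,\mathcal N(\kappa h\,\pa_\nu u)+\pa_\nu u\,\mathcal N(\kappa h\,\pa_\nu u^*)\big)+m_0h.
\end{gather*}
The smooth function $m_0$ collects the derivatives of the factor $e^{d\rho}$ and of the evaluation point. Commutators of $\mathcal N$ with smooth functions have order zero, and so
\begin{equation}\label{eq:symbol}
\mathsf Qh=-\mathcal N(2\kappa\cG h)+\text{an operator of order zero applied to }h.
\end{equation}
For an integer $L\ge1$ let
$$\beta_L=\delta c_w(L+1)^{-t-(d-1)/2},\qquad \mathcal C_L=\{h\in\Pi_L:|h_{\ell,m}|\le\beta_L\text{ for all }\ell,m\}.$$
By \eqref{eq:iso} we have $\rho_0+\mathcal C_L\subset\cR_\circ$. Moreover, $\|h\|_{L^2}\le CL^{-t}$ on $\mathcal C_L$.

\begin{lemma}\label{lem:taylor}
As $L\to\infty$, uniformly for $h\in\mathcal C_L$,
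$$J(\rho_0+h)-J(\rho_0)=\int_{\Sp}\cG h\dd\omega+\frac12\int_{\Sp}h\,\mathsf Qh\dd\omega+o(L^{1-2t}).$$
\end{lemma}
\begin{proof}
In \eqref{eq:Teps} choose $H(\Phi(\omega,y))=h(\omega)\chi(Ly)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. By \eqref{eq:BNJ},
$$\|H\|_{H^1}^2\le CL\|h\|_{L^2}^2\le CL^{1-2t},\qquad \|H\|_{C^1}\le CL^{\frac{d+1}2-t}\to0.$$
Thus for large $L$ we may use $T_\epsilon$ for all $|\epsilon|\le1$. Let $A=A_\epsilon:\cH(D)\to\cH(D)'$ be the symmetric operator obtained by pulling back with $T_\epsilon$. Then $J(\rho_0+\epsilon h)=\langle g_{\hx},A^{-1}f\rangle$. With $v=A^{-1}f$, $v^*=A^{-1}g_{\hx}$ and $A_j=\pa_\epsilon^jA$, its third derivative is
$$-\langle A_3v,v^*\rangle+3\langle A_2v^*,A^{-1}A_1v\rangle+3\langle A_1v^*,A^{-1}A_2v\rangle-6\langle A_1v^*,A^{-1}A_1A^{-1}A_1v\rangle.$$
By Lemmas \ref{lem:stab} and \ref{lem:reg}(i), $A^{-1}$ is uniformly bounded, and $v,v^*$ are uniformly bounded in $C^1$. The operator $A_j$ has no boundary term, and its coefficients are bounded pointwise by $C(|H|+|\nabla H|)^j$. Hence
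$$\|A_1\|\le C\|H\|_{C^1},\qquad \|A_jv\|_{\cH(D)'}+\|A_jv^*\|_{\cH(D)'}\le C\|H\|_{C^1}^{j-1}\|H\|_{H^1},$$
and $|\langle A_3v,v^*\rangle|\le C\int_D(|H|+|\nabla H|)^3$. All four terms are therefore bounded by $C\|H\|_{C^1}\|H\|_{H^1}^2=o(L^{1-2t})$.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $\lambda\in\mathbb C$ satisfy $\Re(\lambda\cG)\not\equiv0$. There is $c_2>0$ such that, for every large $L$, some real subspace $W_L\subset\Pi_L$ satisfies
$$\dim W_L\ge c_2L^{d-1},\qquad \Big|\Re\Big(\lambda\int_{\Sp}h\,\mathsf Qh\dd\omega\Big)\Big|\ge c_2L\|h\|_{L^2}^2\quad\forall h\in W_L.$$
\end{lemma}
\begin{proof}
Let $\mathsf S$ be the symmetric part of the operator $h\mapsto\Re(\lambda\mathsf Qh)$ on real functions, and let $\psi=2\kappa\Re(\lambda\cG)\not\equiv0$. The principal symbol of $\mathcal N$ is real and even. By \eqref{eq:symbol}, $\mathsf S$ therefore differs from $h\mapsto-\mathcal N(\psi h)$ by an operator of order zero. Ellipticity of $\mathcal N$ and boundedness give
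$$\|\mathsf Sh\|_{L^2}^2\ge c\|\nabla_{\Sp}(\psi h)\|_{L^2}^2-C\|h\|_{L^2}^2,\qquad \|\mathsf Sh\|_{H^j}\le C\|h\|_{H^{j+1}}\quad(j=0,1).$$
For $Y=Y_{\ell,m}$, integration by parts yields
$$\|\nabla_{\Sp}(\psi Y)\|_{L^2}^2=\ell(\ell+d-2)\|\psi Y\|_{L^2}^2+\|Y\nabla_{\Sp}\psi\|_{L^2}^2.$$
Moreover, $\sum_m\|\psi Y_{\ell,m}\|_{L^2}^2=n_\ell\|\psi\|_{L^2}^2/|\Sp|$ and $\|(1-P_L)\mathsf SY\|_{L^2}\le C(\ell+1)^2/L$. For a small fixed $\epsilon_0>0$ and large $L$, the Hilbert--Schmidt norm thus satisfies
$$\|P_L\mathsf SP_L\|_{\rm HS}^2\ge\sum_{\ell\le\epsilon_0L}n_\ell\big(c\ell^2-C-C(\ell+1)^4L^{-2}\big)\ge cL^{d+1}.$$
The symmetric operator $P_L\mathsf SP_L$ on $\Pi_L$ has $O(L^{d-1})$ eigenvalues, each of modulus $O(L)$. Hence at least $cL^{d-1}$ of them have modulus at least $cL$. At least half of these have the same sign, and we let $W_L$ be the span of their eigenvectors.
\end{proof}

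\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:medium} and \ref{ass:shape} and condition \eqref{eq:iso} hold. For every $\hx\in\Sp$ there is $c>0$ such that
$$e_n\big(U(\cdot)(\hx)\big)\ge c\,n^{-\gamma^*}\qquad\forall n\ge1.$$
A bound of the same form holds for the phaseless map $|U(\cdot)(\hx)|$, unless that map is independent of $\widehat{\mathbf b}$.
\end{theorem}
\begin{proof}
Write $\zeta(\rho)=u^\infty[\Om(\Ba,\rho)](\hx)$. We first choose $\Ba$, $\rho_0$ and $\lambda$ with $\Re(\lambda\cG)\not\equiv0$.

In the phased case take $\Ba=\Ba_0$ and $\rho_0=0$. If $\pa_\nu u$ vanished on an open part of $\pa\Om$, extension by zero and unique continuation would give $u\equiv0$ away from $\mathbf z$. This is impossible, since $u$ is singular at $\mathbf z$ if $\alpha_2\ne0$ and does not decay if $\alpha_1\ne0$. The same applies to $u^*$. Hence $\cG\ne0$ on a dense open set, and $\lambda=1$ or $\lambda=\rmi$ has the required property.

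In the phaseless case, continuity gives $\Ba$, $\delta$ and $\rho_1\in(1-\delta)\cR_\circ$ with $|\zeta(\rho_1)|\ne|\zeta(0)|$. At some point $\rho_0$ of the segment $[0,\rho_1]$, the derivative of $|\zeta|^2$ is nonzero. By \eqref{eq:hadamard} we can take $\lambda=2\overline{\zeta(\rho_0)}$.

Since $e_n$ is nonincreasing, it suffices to treat large $n$. Let $L$ be the least integer with $c_2L^{d-1}\ge2n+2$, and let $\mathsf L$ be given. Consider the subspace $W\subset W_L$ of those $h$ for which $\int_{\Sp}\cG h=0$ and $\mathsf L$ annihilates the parameter increment $(0,(h_{\ell,m}/w_{\ell,m}))$. These are $n+2$ real conditions, so $\dim W\ge n$. We now use a classical argument from the theory of widths \cite{Pinkus}. Let $h$ be a vertex of the polytope $W\cap\mathcal C_L$. At least $\dim W$ of its coefficients have modulus $\beta_L$, so
$$\|h\|_{L^2}^2\ge n\beta_L^2\ge cL^{-2t}.$$
Put $\Delta=\zeta(\rho_0+h)-\zeta(\rho_0)$. Since $\mathsf Q$ has order one, Lemmas \ref{lem:taylor} and \ref{lem:subspace} give
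$$|\Delta|\le CL^{1-2t},\qquad |\Re(\lambda\Delta)|\ge cL^{1-2t}\ge cn^{-\gamma^*},$$
with constants independent of $\mathsf L$. Any $\Xi\circ\mathsf L$ takes the same value at the two shapes, so its error at one of them is at least $|\Delta|/2\geq cn^{-\gamma^*}$. In the phaseless case,
$$|\zeta(\rho_0+h)|^2-|\zeta(\rho_0)|^2=\Re(\lambda\Delta)+|\Delta|^2.$$
As $\zeta$ is bounded and $|\Delta|^2=o(L^{1-2t})$, the two moduli differ by at least $cn^{-\gamma^*}$, and we conclude in the same way.
\end{proof}

\section{Conclusion}

For star-shaped sound-soft obstacles with isotropically decaying shape parameters, the optimal exponent for approximating the far field by ReLU networks is $(2t-1)/(d-1)$, and logarithmic depth suffices to approach it. It is more than twice the exponent given by the standard holomorphy argument. The limit is set by the number of linear features of the shape that a network of size $n$ can read, so neither greater depth nor another activation function can improve it.

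Three cases remain open: the endpoint $\gamma=\gamma^*$, the exact exponent for anisotropic weights such as the 3D weights of \cite{FHJ}, and material interfaces that cross the moving boundary. Our results concern expressivity only. They do not bound the network weights or track the dependence on $k$, and they do not address training.

\appendix

\section{Proof of Lemma \ref{lem:nn}}\label{app:nn}

(i) Let $\phi(x)=x(1-x)$ on $[0,1]$, and let $\phi_K$ be its piecewise linear interpolant at the points $i/K$. Let $S$ be the piecewise linear function that takes the values $0$ and $1$ alternately at these points. Inspection of each cell gives $\phi=\phi_K+K^{-2}\phi\circ S$. With $S^j$ the $j$th iterate, it follows that
$$\phi=\sum_{j=0}^{p-1}K^{-2j}\phi_K\circ S^j+K^{-2p}\phi\circ S^p.$$
The last term is $O(K^{-p})$ in $W^{1,\infty}$. Both $S$ and $\phi_K$ are networks with one hidden layer and size $O(K)$, so the sum has bounded depth and size $O(K)$. Rescaling and the identity $4xy=(x+y)^2-(x-y)^2$ prove (i).

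(ii) Divide $X$ into $K^{d'}$ equal cubes. Let $\xi_i$ and $\psi_i$ be the nodes and the nodal basis of the continuous tensor product Lagrange elements of degree $p$. The standard interpolation estimate and the bounded overlap of the supports give
$$\Big\|F-\sum_iz_i\psi_i\Big\|_{W^{1,\infty}(X)}\le C(K^{-p}+K\epsilon).$$
On each of the one or two cells of its support, a univariate nodal function is a product of $p$ affine functions that equal one at its node. Join these factors in pairs at the node if there are two cells, and continue them by constants outside the support. This writes $\psi_i$ as a product of $pd'$ continuous piecewise linear univariate functions. Each has $O(1)$ pieces, is bounded by $C$ and has Lipschitz constant $O(K)$.

We compute $z_i\psi_i$ by nesting $pd'$ networks from (i) with accuracy $CK^{-p-d'-1}$. By induction on the number of factors, the error is $O(K^{-p-d'-1})$ in $L^\infty$ and $O(K^{-p-d'})$ in the Lipschitz seminorm. Summing over the $O(K^{d'})$ nodes proves (ii).\qed

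\section{Proof of Lemma \ref{lem:fast}}\label{app:fast}

We say that a linear map has cost $S$ if it is a product of at most $C$ matrices with $O(S)$ nonzero entries in total. Transposition preserves the cost. By the radix-$K$ fast Fourier transform, a discrete Fourier transform of length $K^j$ with $j\le\mu+3$ has cost $K^{j+1}$. The same then holds for multiplication by a fixed trigonometric polynomial, if the product has degree less than $K^j/2$.

We claim that evaluating $h\in\Pi_L$ and $\nabla_{\Sp}h$ at all angular nodes has cost $K^6N^{d-1}$. For $d=2$ this takes two transforms of length $Q$. For $d=3$ we use a radix-$K$ form of the algorithm of Driscoll and Healy \cite{DrH}. For fixed $m$, the polar factor of $Y_{|m|+j,m}$ is $\sin^{|m|}\theta\,\pi_j(\cos\theta)$, where the $\pi_j$ are orthogonal polynomials and $\pi_{-1}=0$. By their three-term recurrence, $\pi_{i+j}$ and $\pi_{i+j-1}$ are combinations of $\pi_i$ and $\pi_{i-1}$ with fixed polynomial coefficients of degree at most $j$.

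Consider a sum $\sum_{j<Q}h_j\pi_j$, padded with zeros. At level $l=0,\dots,\mu+2$, split the indices into blocks $[i,i+K^l)$. We represent the partial sum over each block as $a\pi_i+b\pi_{i-1}$, with polynomials $a,b$ of degree less than $K^l$ that are stored as trigonometric polynomials in $\theta$. At level $0$ we take $(a,b)=(h_i,0)$. To pass to level $l+1$, we rewrite each of $K$ consecutive blocks in terms of the pair $(\pi_i,\pi_{i-1})$ of the first one, and add. This takes four multiplications by fixed polynomials per block, with products of degree less than $K^{l+1}$. One level thus has cost $(Q/K^l)K^{l+3}=K^3Q$, and the number of levels is bounded. A final multiplication by $\pi_0\sin^{|m|}\theta$ has cost $K^2Q$.

Doing this for all $|m|\le L$ converts $h$ into a trigonometric polynomial in $(\theta,\varphi)$ at cost $K^3QL=K^6N^2$. Its values and first derivatives on the product grid follow by Fourier transforms at cost $KQ^2$. No node is a pole, so $\nabla_{\Sp}h$ is at each node a fixed combination of $\pa_\theta h$ and $\pa_\varphi h$. This proves the claim.

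To apply $\mathbf E$, we first evaluate the radial factor of each harmonic, and its derivative, at the $O(K)$ radial nodes. This has cost $K^2L^{d-1}$. We then apply the claim at each radial node and multiply by $\sqrt{\varpi_i}$. The total cost is $K^7N^{d-1}$.\qed

\section{Approximation of the posterior}

Let $\pi_0$ be any prior probability measure on $[-1,1]^{\mathbb N}$. Suppose that finitely many phaseless values $|U^{(j)}(\et)(\hx_j)|$, for possibly different incident fields, are observed as $z_j$, with independent Gaussian noise of variance $\varsigma_j^2$. The posterior $\pi$ has density proportional to $e^{-\mathcal L}$ with respect to $\pi_0$, where
$$\mathcal L(\et)=\sum_j(2\varsigma_j^2)^{-1}\big(z_j-|U^{(j)}(\et)(\hx_j)|\big)^2.$$
Let $\mathcal L_n$ and $\pi_n$ be obtained by substituting the networks of Theorem \ref{thm:main}. The Kullback--Leibler divergence is known to be quadratic in the surrogate error, cf.\ \cite{YZ}. This gives the following improvement of \cite[Theorem B.1]{FHJ}.

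\begin{corollary}
For every $0<\gamma<\gamma^*$ there holds $D_{\rm KL}(\pi_n\|\pi)\le Cn^{-2\gamma}$.
\end{corollary}
\begin{proof}
The forward maps are bounded, so $X=\mathcal L_n-\mathcal L$ satisfies $\sup|X|\le Cn^{-\gamma}$. By Hoeffding's lemma, $D_{\rm KL}(\pi_n\|\pi)=\log\mathbb E_{\pi_n}e^X-\mathbb E_{\pi_n}X\le\frac12\sup|X|^2$.
\end{proof}

\end{document}
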